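# The Three-Halves Law of Crystallization Learning: Growth of Delaunay Neighborhoods in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crystallization learning carries the Delaunay triangulation into high-dimensional regression by fitting a linear model to the vertices of all simplices within $L$ steps of the simplex containing the target. Its value depends on how many data points these simplices supply, for which the available estimate is an upper bound of order $d^L$. We determine this number. For fixed $L$, as the sample size and then the dimension $d$ tend to infinity, the search builds $d^{L+o(1)}$ simplices but adds only $(\kappa+o(1))(L\log d)^{3/2}$ points to the initial $d+1$, where $\kappa\approx0.603$ is explicit. Up to a vanishing fraction, the added points are the Euclidean nearest neighbors of the circumcenter. The law holds for every feature density that is positive and continuous at the target, and already for $d^{1+\varepsilon}$ uniform points in a ball around it. We also show that reducing the limiting risk of plain Delaunay interpolation by any fixed proportion requires at least $\exp(d^{4/9-o(1)})$ simplices.

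**Keywords:** Cavity method, Crystallization learning, Delaunay triangulation, High dimensionality, Nonparametric regression.

## 1. Introduction

A local regression method must decide which observations count as neighbors of the target point. Nearest neighbor and kernel methods decide by distance. The Delaunay triangulation offers a rule that also accounts for direction, since the vertices of the simplex containing the target surround it.

Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with density $f$, and let
$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the errors are i.i.d., independent of the features, with mean zero and variance $\sigma^2$. We wish to estimate $\mu(z)$. Delaunay interpolation uses the $d+1$ vertices of one simplex, which can be found without building the whole triangulation (Chang et al., 2020). Its variance does not vanish as $n\to\infty$ (Belkin et al., 2018). To bring in more data, Gu and Yin (2021, 2025) proposed crystallization learning, which collects all simplices within topological distance $L$ of the first one. Their analysis bounds the number of collected points by a quantity of order $d^L$ and takes the variance to be inversely proportional to it (Gu and Yin, 2025, Appendix D). If that bound reflected the true growth, one or two layers would give a large gain at polynomial cost.

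Earlier work on high-dimensional random tessellations does not determine this growth. The law of one Poisson–Delaunay simplex goes back to Miles (1974), and Gusakova and Thäle (2021) studied its volume as $d\to\infty$. Irlbeck et al. (2025) described the shape of the typical Voronoi cell. For the closely related random spherical polytopes, Borgwardt (1999) and Bonnet et al. (2022) bounded the lengths of long paths. Crystallization learning depends on the joint behavior of the many simplices near a given one. To our knowledge, even the order of the number of distinct vertices among the $d+1$ immediate neighbors of a simplex was unknown.

We make three contributions. (i) We prove that, for fixed $L$ and large $d$,
$$\#\{\text{new data points}\}\sim\kappa\,\big(\log\#\{\text{simplices}\}\big)^{3/2},$$
where, with $\Phi$ the standard normal distribution function,
$$\kappa=\frac{(2/3)^{3/2}}{I}\approx0.603,\qquad I=-\int_{-\infty}^{\infty}\Phi(x)\log\Phi(x)\,dx\approx0.903. \tag{2}$$
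(ii) We bound both counts when $L$ grows with $d$. (iii) We deduce that no choice of regression weights lets a crystal of polynomial size improve on Delaunay interpolation to first order, and we give a corresponding bound for the stochastic search.

Section 2 recalls the method. Section 3 states the growth law and its statistical consequences, Section 4 treats the stochastic search, and Section 5 concludes. The proofs are in the appendices.

## 2. Delaunay Interpolation and Crystallization Search

A simplex spanned by $d+1$ feature points is a Delaunay simplex if its open circumball contains no feature point. Two such simplices are neighbors if they share a facet, and topological distance is distance in the resulting graph. Let $\mathcal S(z)$ be the Delaunay simplex containing $z$. The *crystal* $\mathcal N_L$ is the set of simplices within distance $L$ of $\mathcal S(z)$. We write $\mathbb V_L$ for the set of their vertices, and
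$$k_L=|\mathbb V_L|-(d+1)$$
for the number of new points.

**Definition 1** *A crystallization estimator of depth $L$ is an estimator that, for $z$ in the convex hull of the features, has the form $\hat\mu(z)=\sum_i w_iy_i$. The weights do not depend on the responses, vanish outside $\mathbb V_L$, and satisfy $\sum_iw_i=1$ and $\sum_iw_ix_i=z$.*

This covers every weighted least squares linear fit on $\mathbb V_L$ with positive, feature-dependent weights, including that of Gu and Yin (2025). For $L=0$ it is Delaunay interpolation.

## 3. Asymptotic Theory

### 3.1 The Poisson Limit

Assume that $f$ is positive and continuous at $z$. The following description is classical (Miles, 1974; Schneider and Weil, 2008).

**Lemma 1** *As $n\to\infty$, the crystal, dilated about $z$ by $(nf(z))^{1/d}$, converges in total variation to the crystal of a unit-intensity Poisson process. For this process, let $V$ be the volume of the circumball of $\mathcal S(z)$, and choose coordinates in which that ball is the unit ball. The following objects are independent.*

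1. *The volume $V$, which is $\mathrm{Gamma}(d+1,1)$.*
2. *The matrix $U$ whose rows are the vertices $u_1,\dots,u_{d+1}$. Its density relative to independent uniform rows on the sphere is proportional to $\det[\mathbf 1,U]^2$.*
3. *The vector $\lambda$ of barycentric coordinates of $z$, which is $\mathrm{Dirichlet}(1,\dots,1)$.*
4. *The sequence $(s_l,\theta_l)_{l\ge1}$, where the other points are $\varrho_l\theta_l$ with $|\theta_l|=1$ and $s_l=V(\varrho_l^d-1)$. The $s_1<s_2<\cdots$ form a unit-rate Poisson process, and the $\theta_l$ are independent uniform marks.*

We call $s_l$ the *slack* of the $l$th outside point. Theorems 1 and 2 concern the Poisson crystal.

### 3.2 Growth of the Crystal

**Theorem 1** *There are absolute constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$ and $L\ge1$.*

*(i) If $L\log d\le d^{2/3}$, then $\mathbb P\{k_L>C(L\log d)^{3/2}\}\le Cd^{-L}$.*

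*(ii) If $1\le\ell\le d$, then $\mathbb P\{|\mathcal N_L|\le e^{c\ell^{2/3}}\}\le C\ell/L+Ce^{-c\ell^{2/3}}$.*

Our main result gives the exact growth for fixed $L$.

**Theorem 2** *Fix $L\ge1$. As $d\to\infty$,*
$$\frac{\log|\mathcal N_L|}{\log d}\to L,\qquad \frac{k_L}{(L\log d)^{3/2}}\to\kappa\qquad\text{in probability}.$$
*Moreover, $\mathbb V_L$ differs in only $o_p((\log d)^{3/2})$ elements from the set of the $d+1+\lfloor\kappa(L\log d)^{3/2}\rfloor$ points nearest to the circumcenter of $\mathcal S(z)$.*

For $L=1$, the $d+1$ neighbors of a simplex thus share only about $0.6(\log d)^{3/2}$ new vertices. The phenomenon does not require a very large sample.

**Corollary 1** *Fix $\varepsilon>0$. Theorem 2 also holds for $n\ge d^{1+\varepsilon}$ i.i.d. uniform points in a ball centered at $z$.*

The exponent has an informal explanation. Put $K=L\log d$. Among $e^K$ paths, some move the circumball across an empty region of volume of order $K$. Some of these also move it in a direction that favors a given point by order $\sqrt K$ standard deviations. Points with slack of order $K\cdot\sqrt K$ can therefore be reached.

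The constant comes from a finer calculation. The conditional probability of reaching a point of slack $a$ can be expressed through the marginal likelihood of a Bayesian linear model, and its exponent is $\frac32(Ia)^{2/3}$. Setting this equal to $K$ gives (2).

### 3.3 Estimation Risk

The limiting variance of Delaunay interpolation is $\sigma^2\mathbb E|\lambda|^2=2\sigma^2/(d+2)$, as in Belkin et al. (2018). If $\mu$ is bounded and continuous at $z$, and the estimate is set to zero outside the convex hull, this is also its limiting risk.

**Theorem 3** *For $d\ge d_0$, every crystallization estimator of depth $L$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\{\hat\mu(z)-\mu(z)\}^2\ \ge\ \frac{2\sigma^2}{d+2}\Big\{1-\frac{C(L\log d)^{3/2}}{d}\Big\},$$
*where $C$ is an absolute constant.*

Reducing the interpolation risk by a fixed proportion therefore requires $L$ of order at least $d^{2/3}/\log d$. By Theorem 1(ii) with $\ell=d^{2/3}/(\log d)^2$, the crystal then has at least $\exp(d^{4/9-o(1)})$ simplices with probability tending to one. In contrast, averaging the $k$ nearest neighbors gives variance $\sigma^2/k$ at polynomial cost.

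## 4. Stochastic Crystallization Learning

In the stochastic search of Gu and Yin (2025), each attempt to add a simplex at distance $\Delta$ from $\mathcal S(z)$ draws an independent exponential energy with mean $\Delta$. The simplex is accepted if the total energy along its branch is at most $\Lambda$. The search is repeated, and a weighted linear model is fitted to all vertices found.

**Theorem 4** *If $\Lambda=o(d^{1/3}/(\log d)^3)$ and there are at most $e^{\sqrt d}$ repetitions, then, as $d\to\infty$,*
$$\liminf_{n\to\infty}\mathbb E\{\hat\mu(z)-\mu(z)\}^2\ge(1-o(1))\frac{2\sigma^2}{d+2}.$$

## 5. Conclusions

In high dimensions, crystallization search produces many simplices by recombining very few points. Building the triangulation locally therefore leaves a stretched-exponential cost for any first-order gain in limiting risk. This agrees qualitatively with Table 2 of Gu and Yin (2025), where the clear advantage at $d=5$ has disappeared by $d=20$ and $d=50$. Our theorems do not, however, cover the finite Gaussian samples used there.

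Two further questions remain open. The exact law is proved only for fixed $L$, and we do not know how quickly $L$ may grow. We also do not claim that the exponent $4/9$ is optimal.

## Appendix A. Proof of Lemma 1 and a Gaussian Representation

Throughout, $K=L\log d$, constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

**Proof of Lemma 1.** On each bounded ball, the dilated sample converges in total variation to the Poisson process. The Poisson crystal is finite and is determined by the points in any ball containing its circumballs. This proves the convergence.

By the Mecke and spherical Blaschke–Petkantschin formulas (Schneider and Weil, 2008), the circumcenter $o$, circumradius $R$ and directions have joint density proportional to
$$R^{d^2-1}e^{-V}\,|\det[\mathbf 1,U]|\;1\{z\in o+R\operatorname{conv}(u_i)\}.$$
Given these, the outside points are Poisson. The substitution $o=z-R\sum_i\lambda_iu_i$ has Jacobian $R^d|\det[\mathbf 1,U]|$, which gives the stated product law. ∎

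**The polyhedron of empty spheres.** Work in the coordinates of Lemma 1, and let $\beta_i(x)$ be the barycentric coordinates of $x$. Every sphere is the zero set of
$$\pi_t(x)=\tfrac12dV(|x|^2-1)+\textstyle\sum_it_i\beta_i(x)$$
for some $t\in\mathbb R^{d+1}$. It is empty when $\pi_t\ge0$ at every data point. Put
$$\tilde s_l=\tfrac12dV(\varrho_l^2-1),\qquad T_{li}=(s_l/\tilde s_l)\,\beta_i(\varrho_l\theta_l).$$
Then $\tilde s_l\le s_l$ and $\tilde s_l=s_l\{1+O(s_l/V)\}$. The emptiness conditions become
$$t\ge0,\qquad s_l+(Tt)_l\ge0\quad\text{for all }l. \tag{3}$$
Vertices of this polyhedron correspond to Delaunay simplices, and edges to shared facets. The vertex $t=0$ is $\mathcal S(z)$. Each step exchanges one point, so every simplex in $\mathcal N_L$ has an *$L$-sparse* $t$, meaning one with at most $L$ nonzero coordinates.

**A Gaussian lift.** Let $G$ be a $(d+1)\times d$ matrix with rows $g_i$, and put $\chi_i=|g_i|/\sqrt d$. Let $\nu$ be a unit vector, with random sign, such that $G^\top\nu=0$. Under $P_0$ let the entries of $G$ be independent standard normals. Define probability laws
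$$P_*\propto\det(G^\top G)P_0,\qquad P_{\mathbf 1}=(\nu\cdot\mathbf 1)^2P_*,\qquad P_\chi\propto(\nu\cdot\chi)^2P_*.$$
We have $\det(G^\top G)(\nu\cdot\chi)^2=\det[\chi,G]^2$, and Gaussian radii are independent of directions. Hence the directions $g_i/|g_i|$ under $P_\chi$ have the law of $U$.

Under $P_*$, the matrix $G^\top G$ is Wishart with $d+3$ degrees of freedom. It is independent of $[G(G^\top G)^{-1/2},\nu]$, which is Haar orthogonal.

Under $P_0$, $\det(G^\top G)$ is a product of independent chi-square variables with $2,\dots,d+1$ degrees of freedom. Each fixed moment of $dP_*/dP_0$ is therefore polynomial in $d$. By Cauchy–Schwarz, events of superpolynomially or exponentially small probability remain so under $P_*$.

Changing the signs of rows of $G$ preserves $\chi$ and changes the corresponding signs in $\nu$. Hoeffding's inequality and concentration of the $\chi_i$ thus give $|\nu\cdot(\chi-\mathbf 1)|\le d^{-0.49}$ outside an event of superpolynomially small probability. It follows that $\mathbb E_*(\nu\cdot\chi)^2\to1$ and that $P_\chi-P_{\mathbf 1}\to0$ in total variation. The transfer of small probabilities applies to these two laws as well.

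**Lemma 2** *Condition on $V\ge d/2$ and on the slacks, and take $J\le(\log d)^2$ rows of $T$ with slacks at most $(\log d)^2$. They can be coupled with*
$$B=W^{-1/2}Z$$
*so that $\max_{l,i}|T_{li}-B_{li}|\le d^{-1/3}$ whp, uniformly in the conditioning. Here $W$ is $J\times J$ standard Wishart with $J+2$ degrees of freedom, and $Z$ is an independent $J\times(d+1)$ standard Gaussian matrix.*

Given $W$, the columns of $B$ are independent $N(0,\Sigma)$ with $\Sigma=W^{-1}$. Each principal $j\times j$ block of $\Sigma$ is the inverse of a Wishart matrix with $j+2$ degrees of freedom. In particular $\mathbb E\Sigma_{ll}=1$, so $\max|B_{li}|\le J\log d$ whp.

**Proof.** We may work under $P_{\mathbf 1}$. Write $\theta_l=\xi_l/|\xi_l|$ with independent standard Gaussian $\xi_l$, and drop the index $l$. The solution of $G^\top\gamma=\xi$, $\chi\cdot\gamma=\chi_0$ is
$$\gamma=\gamma^*+\nu\,\frac{\chi_0-\chi\cdot\gamma^*}{\nu\cdot\chi},\qquad\gamma^*=G(G^\top G)^{-1}\xi. \tag{4}$$
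With $\chi_0=|\xi|/(\varrho\sqrt d)$, we have $\beta_i(\varrho\theta)=\gamma_i\chi_i/\chi_0$. Let $\gamma^\circ$ be (4) with $(\chi,\chi_0)$ replaced by $(\mathbf 1,1)$.

Write $G=\mathbf 1\bar g^\top+QG_\circ$, where the columns of $Q$ are an orthonormal basis of $\mathbf 1^\perp$. Then $\bar g\sim N(0,\mathrm{Id}/(d+1))$ is independent of $G_\circ$, whose Gaussian density is weighted by $\det(G_\circ)^2$. Moreover,
$$\gamma^{\circ\top}=\mathbf 1^\top/(d+1)+(\xi-\bar g)^\top G_\circ^{-1}Q^\top .$$
The matrix $X$ with rows $\xi_l^\top G_\circ^{-1}$ has density proportional to $\det(\mathrm{Id}+XX^\top)^{-(d+J+2)/2}$. So does $W^{-1/2}ZQ$; these are the two representations of the matrix $t$ law (Dickey, 1967). Couple them to be equal. Since $QQ^\top=\mathrm{Id}-\mathbf 1\mathbf 1^\top/(d+1)$, the rows $\gamma^\circ$ differ entrywise from $B$ by $d^{-1/2+o(1)}$ whp. In particular $|\gamma^*|\le|\gamma^\circ|\le d^{0.51}$.

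Concentration and the sign symmetry above give, whp and for all $J$ rows,
$$|\chi_i-1|,\ |\chi_0-1|,\ |\nu_i|,\ |\nu\cdot(\chi-\mathbf 1)|,\ \frac{|\gamma^*\cdot(\chi-\mathbf 1)|}{|\gamma^*|}\ \le\ d^{-0.49}.$$
Also $|\gamma^*\cdot\mathbf 1|\le d^{0.01}|\gamma^*|$ and $|\nu\cdot\mathbf 1|\ge d^{-0.01}$ whp. Substitution in (4) yields $\max_i|\gamma_i-\gamma_i^\circ|=O(d^{-0.44})$. The factors $\chi_i/\chi_0$ and $s_l/\tilde s_l$ are $1+O(d^{-0.49})$, which completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 Number of Points

For a set $E$ of $L$ indices, let $h_E$ be the centroid of $\{u_i:i\notin E\}$. Let $F_E$ be the $L$-dimensional space orthogonal to the affine hull of those points. If $t$ is supported on $E$, then
$$\textstyle\sum_it_i\beta_i(x)=\sqrt d\;w\cdot(x-h_E)\qquad\text{for some }w\in F_E.$$
By the Gaussian lift, $\|U\|\le4$ and $V\ge d/2$ outside an event of probability $e^{-cd}$. Then $|h_E|\le4/\sqrt{d+1-L}\le5/\sqrt d$ for every $E$.

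Each set $\{\theta:\sqrt d\,w\cdot\theta\le-6|w|\}$ has probability at least an absolute constant $p_0>0$. For $w\in F_E$, these sets form a class of VC dimension at most $L+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), one of them misses $\theta_1,\dots,\theta_M$ with probability at most
$$2\{2eM/(L+1)\}^{L+1}2^{-p_0M/2}.$$
Take $M=\lceil C_1K\rceil$ with $C_1$ large, and sum over the at most $e^{2K}$ sets $E$. With probability $1-Ce^{-K}$, no such set is missed and $s_M\le2M$.

Now let $t$ be $L$-sparse and satisfy the first $M$ constraints. For some $l\le M$ we have $0\le\tilde s_l-(6\varrho_l-5)|w|$, so $|w|\le2M$. Put $A(\theta)=\sqrt d\max_E|\mathrm{Proj}_{F_E}\theta|$. Then
$$\big|\textstyle\sum_it_i\beta_i(\varrho\theta)\big|\le2M\{\varrho A(\theta)+5\}. \tag{5}$$
If constraint $l$ is tight or violated, (5) and $2\log\varrho\le\varrho-1/\varrho$ give
$$s_l\le\psi(A(\theta_l)),\qquad\psi(A)=V\{e^{2M(A+5)/V}-1\}.$$
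For large $C_2$, concentration on the sphere and a union bound give
$$\mathbb P\{A(\theta)>C_2\sqrt K+v\mid U\}\le e^{-3K-v^2/4},\qquad v\ge0. \tag{6}$$
Since $K^{3/2}\le d$, we have $\psi(C_2\sqrt K+v)\le CK(\sqrt K+v)e^v$. The expected number of $l$ with $A(\theta_l)>C_2\sqrt K$ and $s_l\le\psi(A(\theta_l))$ is therefore at most $Ce^{-K}$. We have proved the following.

**Lemma 3** *For an absolute constant $C_3$, with probability $1-Ce^{-K}$, every $L$-sparse $t$ satisfying the first $M$ constraints strictly satisfies all constraints with slack above $C_3K^{3/2}$.*

Part (i) follows from a Poisson tail bound on the number of smaller slacks.

### B.2 Number of Simplices

Let $R_*$ be the radius of a ball of volume $d$. In the original coordinates, put $v=\ell R_*e/d^2$ for a fixed unit vector $e$, and let
$$Y=\tfrac12\textstyle\sum_i|\beta_i(z+v)-\beta_i(z)|.$$
Since $\lambda$ is uniform,
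$$\mathbb P\{z+v\in\mathcal S(z)\}=\mathbb E(1-Y)_+^d. \tag{7}$$
Facet crossings along a line form a simple stationary point process. Its intensity is the limit, as $h\downarrow0$, of the probability of a crossing in an interval of length $h$, divided by $h$ (Korolyuk's theorem; Daley and Vere-Jones, 2003). By (7), the segment $[z,z+v]$ crosses $d\,\mathbb EY$ facets on average.

Use (4) with $\xi=e$ and $\chi_0=0$. Then
$$dY=\frac{\ell R_*}{2R\sqrt d}\sum_i\chi_i|\gamma_i|.$$
Under $P_*$, the variable $|\gamma^*|^{-2}$ is chi-square with four degrees of freedom, and $(\gamma^*/|\gamma^*|,\nu)$ is a uniform orthonormal pair. The norm $|\chi-\mathbf 1|$ has bounded moments of every order. Hence so do $\nu\cdot\chi$ and $\chi\cdot\gamma^*/|\gamma^*|$. The weight $(\nu\cdot\chi)^2$ in $P_\chi$ cancels the denominator in (4), so Hölder's inequality gives $d\,\mathbb EY\le C\ell$.

Outside an event of probability $e^{-cd}$, all $\chi_i\ge1/2$, $R\le2R_*$, and $\|x\|_1\ge c\sqrt d\,|x|$ on the random plane spanned by $\gamma^*$ and $\nu$. There $dY\ge c\ell|\gamma^*|$. Splitting according to whether $|\gamma^*|\ge\ell^{-1/3}$, and using the bounded second moment of $dP_\chi/dP_*$, we find that (7) is at most $Ce^{-2c\ell^{2/3}}$ for a suitable $c$.

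Consider the sphere of radius $|v|$ about $z$. By Markov's inequality, $\mathcal N_L$ covers at least half of it with probability $1-C\ell/L$. In that case, two independent uniform points of the sphere share a simplex with conditional probability at least $1/(4|\mathcal N_L|)$.

The two points are at least $|v|$ apart except with probability $e^{-cd}$. By stationarity and (7), their unconditional probability of sharing a simplex is at most $Ce^{-2c\ell^{2/3}}$. A second application of Markov's inequality proves (ii). ∎

## Appendix C. The Probability of a Long Step

This appendix computes the exponent that determines $\kappa$. Its notation is local, and $\phi$ is the standard normal density.

Let $K\to\infty$, $H=K^{8/5}$, $p/H\to1$ and $2\le N-p=O(1)$. Let $\Gamma\in\mathbb R^{N\times p}$ and $g\in\mathbb R^N$ have independent standard normal entries. Independently, let $s$ be uniform on $[0,2H]^p$. Define
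$$Q_a=\{b:s+ab\in[0,2H]^p\},\qquad\mathcal Z(a)=\int_{Q_a}e^{-|g+\Gamma b|^2/2}\,db,\qquad\Psi(a)=\log\frac{\mathcal Z(0)}{\mathcal Z(a)}.$$

**Lemma 4** *For fixed $x>0$, $\Psi(xK^{3/2})/K\to\frac32(Ix)^{2/3}$ in probability.*

Replacing $s_l$ by $2H-s_l$ and negating column $l$ of $\Gamma$ preserves $\mathcal Z$. The lemma therefore also holds for $s$ uniform on $[0,H]^p$.

The proof uses the cavity method for log-concave measures (Shcherbina and Tirozzi, 2003) and the identity of Nishimori (2001). Related formulas for a fixed prior and noise level were proved by Reeves and Pfister (2019) and Barbier et al. (2019). Here the quantity of interest is $o(p)$, below the precision of those formulas, so we argue directly.

We use standard facts about a standard Gaussian measure restricted to a convex subset of an affine subspace. This measure and its linear tilts satisfy the Gaussian logarithmic Sobolev inequality and have covariance at most $\mathrm{Id}$. Conditioning on an event of probability $\pi$ moves the mean by at most $\sqrt{2\log(1/\pi)}$. Finally (Bobkov and Götze, 1999),
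$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{|\nabla F|^2}. \tag{8}$$

**Proof.** All estimates are uniform in $a\in[K^{-10},xK^{3/2}]$. Call an event *overwhelming* if its complement has probability smaller than every power of $1/K$.

*Step 1: Two formulas for the derivative.* Let $\langle\cdot\rangle$ denote expectation under the normalized integrand of $\mathcal Z(a)$. Put $r=g+\Gamma b$, $m=\langle r\rangle$ and $D=a\Psi'(a)$.

Let $y=\Gamma s-ag$. By Bayes' formula, the law of $(s+ab,r)$ under $\langle\cdot\rangle$ is the conditional law of $(s,g)$ given $(\Gamma,y)$. Thus $(\langle|r|^2\rangle-N)/\sqrt N$ has bounded moments of every order, and $\mathbb E\{(g-m)\cdot m\}^2\le\mathbb E|m|^2\le N$. Changing variables to $s+ab$ and differentiating gives $D=p-\langle|r|^2\rangle+g\cdot m$. Consequently,
$$\mathbb E(D-|m|^2)^2\le CN. \tag{9}$$

Differentiating the endpoints of $Q_a$ instead gives $D=\sum_lD_l$ with $D_l\ge0$. To describe $D_p$, let $\xi$ be the last column of $\Gamma$, and let primes refer to the system with that coordinate removed. With $w=2H/a$ and $u=s_p/a$,
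$$D_p=\frac{uq(-u)+(w-u)q(w-u)}{\int_{-u}^{w-u}q},\qquad q(t)=\big\langle e^{-t\xi\cdot r-t^2|\xi|^2/2}\big\rangle'.$$
The function $q$ is log-concave, and $\xi$, $s_p$ and the primed system are independent. Since $0\le D_p\le D$ and $\mathbb ED^2$ is polynomial in $K$, complements of overwhelming events contribute negligibly below.

*Step 2: Removing a coordinate barely moves the mean.* With overwhelming probability,
$$|m-m'|\le K^{0.01}. \tag{10}$$
Indeed, $m'$ is the posterior mean of $g$ when $s_p$ is also given. As a function of the given value, this mean has derivative $(\mathrm{Id}-\mathrm{Cov})\xi/a$, so it is $|\xi|/a$-Lipschitz.

Partition $[0,2H]$ into polynomially many intervals of length at most $a/N$. With overwhelming probability, $|\xi|\le N$ and the interval containing $s_p$ has posterior mass at least $e^{-K^{0.01}}$. Then $|m-m'|\le1+\sqrt2K^{0.005}$, which proves (10).

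*Step 3: The function $q$ is nearly Gaussian.* With overwhelming probability,
$$\big|\log q(t)+t\,\xi\cdot m'+\tfrac12t^2|m'|^2\big|\le K^{0.81}t^2+K^{-1}\quad\text{for all }|t|\le K^{-0.41}. \tag{11}$$
Fix $t\ne0$ and the primed system, and put $F(\xi)=\log\langle e^{-t\xi\cdot(r-m')}\rangle'$. The covariance bound gives $|\nabla F|\le t^2|\xi|$. Applying (8) to $\pm F/(t^2\sqrt N)$ shows that $(F-\mathbb E_\xi F)/(t^2\sqrt N)$ has exponential tails. Applying it to $F$ gives
$$\mathbb E_\xi F=\log\langle e^{F_1}\rangle'+O(t^4N),\qquad F_1=\tfrac12t^2|r-m'|^2.$$
Since $|\nabla F_1|^2=2t^2F_1$, inequality (8) and Jensen's inequality give
$$\langle F_1\rangle'\le\log\langle e^{F_1}\rangle'\le\langle F_1\rangle'+2t^2\log\langle e^{F_1}\rangle'.$$
Hence $\mathbb E_\xi F=\frac12t^2(\langle|r|^2\rangle'-|m'|^2)+O(t^4N)$. Both $\langle|r|^2\rangle'$ and $|\xi|^2$ are within $K^{0.805}$ of $N$ with overwhelming probability. This proves the estimate at fixed $t$. All terms have polynomially bounded derivatives on an overwhelming event, so a polynomial grid gives (11).

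*Step 4: Averaging the boundary term.* Average $pD_p$ over $s_p$ to obtain
$$\bar D=\frac pw\int_0^wu\Big\{\frac{q(-u)}{\int_{-u}^{w-u}q}+\frac{q(u)}{\int_{u-w}^{u}q}\Big\}du,\qquad\frac pw=(1+o(1))\frac a2.$$
Write $\xi\cdot m'=|m'|\zeta$, where $\zeta$ is standard normal and independent of the primed system. Work on the overwhelming event that (11) holds and $|\zeta|\le\log K$.

Suppose first that $|m'|^2\ge K^{0.9}$. Then $\log q(v/|m'|)=-\zeta v-v^2/2+o(1)$ uniformly for $|v|\le K^{0.03}$. Outside this range, concavity gives $\log q(v/|m'|)\le-K^{0.03}|v|/3$. Every denominator in $\bar D$ is at least $e^{-|\zeta|-1}/|m'|$, so these tails are negligible. Therefore
$$\bar D=\frac a{|m'|}\{(1+o(1))\mathcal J(\zeta)+o(1)\},\qquad\mathcal J(\zeta)=\frac12\sum_\pm\int_0^\infty v\,\frac{\phi(v\pm\zeta)}{\Phi(v\pm\zeta)}\,dv. \tag{12}$$
Integration by parts gives $\mathbb E\mathcal J(\zeta)=-\int_0^\infty\mathbb E\log\Phi(v+\zeta)\,dv=I$.

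Suppose instead that $|m'|^2<K^{0.9}$. Then $1/2\le q\le2$ on $[-t_0,t_0]$, where $t_0=K^{-0.46}$. Take whichever of $[-w,0]$ and $[0,w]$ has the larger $q$-mass. Each denominator is at most twice this mass, and at least a fifth of this mass lies at distance $t_0/2$ or more from zero. Thus
$$\bar D\ge caK^{-0.46}. \tag{13}$$

*Step 5: Determining the derivative.* Put
$$X=\max\{(Ia)^{2/3},K^{0.9}\},\qquad h(v)=\min\{1,(v/\sqrt X-1)_+\}.$$
By exchangeability, (10), (12) and $Ia\le X^{3/2}$,
$$\mathbb E[Dh(|m|)]=\mathbb E[\bar Dh(|m'|)]+o(X+\mathbb ED)\le X\,\mathbb Eh(|m|)+o(X+\mathbb ED).$$
Since $\sqrt N=o(X)$, (9) gives $\mathbb E[(|m|^2-X)h(|m|)]=o(X+\mathbb E|m|^2)$. For every $\varepsilon\in(0,1)$,
$$(v^2-X)_+\le3\varepsilon X+\varepsilon^{-1}(v^2-X)h(v).$$
It follows that
$$\mathbb E(|m|^2-X)_+=o(X),\qquad\mathbb E(D-X)_+=o(X). \tag{14}$$

Now restrict to $a\ge\varepsilon K^{3/2}$, so that $X=(Ia)^{2/3}$. By (10) and (14), $|m'|^2\le(1+o(1))X$ whp. Also $aK^{-0.46}\gg X$. Equations (12) and (13) then give $\mathbb ED=\mathbb E\bar D\ge(1-o(1))X$. Together with (14), this yields
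$$\mathbb E|D-(Ia)^{2/3}|=o(K). \tag{15}$$

*Step 6: Integration.* Under the unconstrained measure, $\mathbb E\langle|b|^2\rangle=2p/(N-p-1)\le2p$. The box $Q_{K^{-10}}$ contains the centered ball of radius $K^9$ whp. Hence $\Psi(K^{-10})=o_p(1)$.

Integrate $D(a)/a$. By (14), the range $[K^{-10},\varepsilon K^{3/2}]$ contributes at most $C\varepsilon^{2/3}K+o(K)$ in expectation. Use (15) on the remaining range and let $\varepsilon\downarrow0$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Reduction to One Point

Fix $L$ and $x>0$. Add an outside point, labeled $0$, with a uniform direction and slack $s_0=a=xK^{3/2}$. We shall prove
$$\mathbb P\{\text{point }0\in\mathbb V_L\}\to\begin{cases}1,&x<\kappa,\\0,&x>\kappa.\end{cases} \tag{16}$$
Given (16), the Mecke formula, bounded convergence and Lemma 3 show that the new vertices differ from $\{l:s_l\le\kappa K^{3/2}\}$ in $o_p(K^{3/2})$ elements. The law of large numbers then gives both assertions about $\mathbb V_L$. The simplices are counted in Section D.3.

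Put $H=K^{8/5}$ and $\eta=K^{-6}$. By Lemma 3, whp we may ignore constraints with slack above $H$ when testing $L$-sparse vectors. Condition on the number $p\sim H$ of original slacks in $[0,H]$. In random order, these are i.i.d. uniform.

Apply Lemma 2 to these rows and row $0$, so that $J=p+1$. Write $W=[-g,\Gamma]^\top[-g,\Gamma]$, where the Gaussian matrix has $N=J+2$ rows. Given $W$, a column $(b_0,b')$ of $B$ has density
$$C_W\exp\{-|\Gamma b'-b_0g|^2/2\}. \tag{17}$$
In the notation of Appendix C, $C_W\mathcal Z(0)$ is the density of the centered normal variable $b_0$ at $-1$. In particular, $C_W\mathcal Z(0)\le1$.

### D.2 Points Above the Threshold

Let $x>\kappa$. If point $0$ is a vertex, some $L$-sparse $t$ satisfies (3) and $a+(Tt)_0=0$. By (5) and (6), whp every such $t$ has $|(Tt)_l|\le CK^{3/2}$ in all $J$ rows.

Whp $\|W\|\le9J$ and $\max|B_{li}|\le K^3$. Since $J\gg K$, a union bound shows that whp every $L$ columns of $Z$ have least singular value at least $\sqrt J/2$. These facts imply $K^{-3}\le|t|\le K^3$.

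Round $t$ to the grid of mesh $K^{-10}$. One of $e^{K+o(K)}$ deterministic vectors $t$, with $\tau=|t|\in[K^{-4},K^4]$, must then satisfy
$$|a+(Bt)_0|\le\eta,\qquad s_l+(Bt)_l\in[-\eta,2H+\eta]\quad(1\le l\le p). \tag{18}$$
Given $(W,s)$, the probability $P_\tau$ of (18) depends only on $\tau$, which takes $K^{O(1)}$ values.

Reflect coordinates at random as in Appendix C, so that $s$ is uniform on $[0,2H]^p$. This preserves $P_\tau$. With $y=\Gamma s-ag$, formula (17) gives
$$P_\tau=C_W\tau^{-J}\int_{-\eta}^{\eta}\int_{[-\eta,2H+\eta]^p}e^{-|\Gamma s'-y-vg|^2/(2\tau^2)}\,ds'\,dv.$$
The true density of $y$ given $\Gamma$ is
$$f_*(y)=(2H)^{-p}(2\pi a^2)^{-N/2}a^p\mathcal Z(a).$$
Let $f_\tau$ be the density of $y$ that would result from a uniform prior on the enlarged box and noise variance $\tau^2/(1-1/N)$. Use
$$|A-vg|^2\ge(1-1/N)|A|^2-Nv^2|g|^2.$$
On the event $|g|^2\le2N$, this gives
$$P_\tau\le C\tau^2a^{-3}C_W\mathcal Z(a)\frac{f_\tau(y)}{f_*(y)}\le K^{O(1)}e^{-\Psi(a)}\frac{f_\tau(y)}{f_*(y)}.$$
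Each likelihood ratio has mean one, so whp all of them are at most $K^{O(1)}$. A union bound shows that (18) has a solution with conditional probability at most $e^{K-\Psi(a)+o(K)}$. This tends to zero by Lemma 4, because $\frac32(Ix)^{2/3}>1$.

### D.3 Short Paths

Order the original slacks increasingly again. Put $\alpha=K^{-1/3}$ and $\delta=1/\log K$. Whp $s_1,\dots,s_L\in[\delta^{1/4},\delta^{-1/4}]$. For $1\le j\le L$, call a column $v$ *$j$-aligned* if
$$|v_l+\alpha1\{l=j\}|\le\alpha\delta s_l\qquad\text{in every row }l.$$

Translating a symmetric set by $h$ reduces its $N(0,\Sigma)$ measure by at most a factor $e^{-h^\top Wh/2}$. The measure of a centered box is at least the product of its marginal probabilities (Šidák, 1967). Thus
$$\mathbb P\{v\text{ is }j\text{-aligned}\mid W,s\}\ge e^{-\alpha^2W_{jj}/2}\prod_l\big\{2\Phi(\alpha\delta s_l/\sqrt{\Sigma_{ll}})-1\big\}=e^{-o_p(K)}. \tag{19}$$
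For the last equality, $\alpha^2W_{jj}=O_p(K^{14/15})$. Integration over the uniform slacks shows that minus the logarithm of the product has expectation $O(1/(\alpha\delta))$.

Suppose that $q\le L$ columns $i_1,\dots,i_q$ of $T$ satisfy
$$|T_{li_j}+\alpha1\{l=j\}|\le2\alpha\delta s_l\quad(1\le l\le q),\qquad T_{li_j}\ge-2\alpha\delta s_l\quad(\text{other }l). \tag{20}$$
For $j\le q$, let $t^{(j)}$ be supported on the first $j$ of these columns and make constraints $1,\dots,j$ tight. Its nonzero coordinates are $\{s_l+O(\delta^{1/2})\}/\alpha>0$, for $1\le l\le j$. Every other constraint has value at least $s_l\{1-O(\delta^{3/4})\}>0$. Hence $0,t^{(1)},\dots,t^{(q)}$ is a path of neighboring Delaunay simplices.

Choose $L$ disjoint groups of $m=\lfloor d/L\rfloor$ columns. By (19), whp group $j$ contains $d^{1-o(1)}$ columns of $B$ that are $j$-aligned. Choosing one from each group gives (20) with $q=L$, and different choices give different supports. The argument applies without the added point, so $|\mathcal N_L|\ge d^{L-o(1)}$ whp. The reverse bound follows from $|\mathcal N_L|\le\sum_{j\le L}(d+1)^j$.

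### D.4 A Long Final Step

Let $x<\kappa$. Choose $\varepsilon>0$ such that $\frac32\{I(1+2\varepsilon)x\}^{2/3}<1-4\varepsilon$, and put $a'=(1+2\varepsilon)a$. For $L$ columns $B_1,\dots,B_L$, define
$$b=L^{-1/2}\textstyle\sum_jB_j,\qquad D_j=B_j-L^{-1/2}b.$$
Given $W$, the vector $b$ has density (17) and is independent of $(D_j)$. Consider the convex events
$$\mathcal A=\{|b_0+1|\le\eta;\ \ |b_l|\le\eta\text{ for }1\le l<L;\ \ 0\le s_l+a'b_l\le2H\text{ for }l\ge L\},$$
$$\mathcal D=\{D_j\text{ is }j\text{-aligned for }1\le j<L\}.$$

*On $\mathcal A\cap\mathcal D$, point $0$ is a vertex.* The first $L-1$ columns satisfy (20), so the search reaches $t^{(L-1)}$. The next edge, which releases the $L$th coordinate, has direction $v=L^{-1/2}\mathbf 1+e$ on the chosen columns. Here $e$ is supported on the first $L-1$ columns and keeps constraints $1,\dots,L-1$ tight, so $|e|=O(\eta/\alpha)$.

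At $t^*=t^{(L-1)}+(1+\varepsilon)av$, all $L$ coordinates are positive. For $l\ge L$,
$$s_l+(Tt^*)_l\ge s_l\Big\{1-\frac{1+\varepsilon}{1+2\varepsilon}-o(1)\Big\}>0,$$
whereas $a+(Tt^*)_0\le-\varepsilon a+o(a)<0$. The first constraint met along this edge is therefore constraint $0$.

*Probabilities.* Let $F=-\log\mathbb P(\mathcal A\mid W,s)$ and $F'=-\log\mathbb P(\mathcal D\mid W,s)$. We claim that
$$F\le(1-3\varepsilon)K\ \text{ whp},\qquad F'=o_p(K). \tag{21}$$
The vector $(D_j)_{j<L}$ has covariance $(\mathrm{Id}-\mathbf 1\mathbf 1^\top/L)\otimes\Sigma$, and the first factor has eigenvalues in $[1/L,1]$. The proof of (19) therefore gives the bound on $F'$.

For $F$, condition on $(b_0,\dots,b_{L-1})=(-1,0,\dots,0)$. The remaining conditions then have probability $e^{-\Psi(a')}$, for the system with its $L-1$ smallest slacks removed. In random order, the remaining slacks have density $\binom p{L-1}(\min_ls_l/H)^{L-1}$ relative to i.i.d. uniforms. This density has bounded second moment, so Lemma 4 still applies.

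Changing the conditioning values by at most $\eta$ translates the standardized conditional Gaussian by a vector of norm at most one, whp. By the Neyman–Pearson lemma, a probability $\pi$ then remains at least $\Phi(\Phi^{-1}(\pi)-1)$. This costs only a factor $e^{-o(K)}$. Finally, the covariance of the $L$ conditioned coordinates has a fixed nondegenerate law, so their required box has probability $e^{-O_p(\log K)}$. This proves (21).

### D.5 Existence of a Suitable Tuple

It remains to find one column from each group such that the tuple lies in $\mathcal C=\mathcal A\cap\mathcal D$. Fix $(W,s)$ satisfying (21), and work with the standard Gaussian columns $Z_j=W^{1/2}B_j$. Let $P$ be their product law and let $P^{\mathcal C}=P(\cdot\mid\mathcal C)$. For nonempty $E\subseteq\{1,\dots,L\}$, let $f_E$ be the likelihood ratio of the $E$-marginal of $P^{\mathcal C}$ to that of $P$. We first show that
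$$P^{\mathcal C}\{f_E\le d^{(1-2\varepsilon)|E|}\}\to1. \tag{22}$$
For the full set, $f_E=e^{F+F'}$ and this is immediate.

Otherwise put $q=|E|/L$, and write $\mathrm{KL}$ for relative entropy with respect to the standard Gaussian. After an orthogonal transformation, the columns in $E$ become
$$(\sqrt q\,X+\sqrt{1-q}\,Y,\ Y').$$
Here $X$ is the normalized sum of all columns, $Y$ is the normalized contrast between $E$ and its complement, and $Y'$ consists of contrasts within $E$. Under $P^{\mathcal C}$, the vector $X$ is independent of $(Y,Y')$, with $\mathrm{KL}(X)=F$ and $\mathrm{KL}(Y,Y')\le F'$.

The Shannon–Stam inequality for differential entropy states that $h(\sqrt qX+\sqrt{1-q}Y)\ge qh(X)+(1-q)h(Y)$ for independent vectors (Stam, 1959). Apply it conditionally on $Y'$, and use $|\mathbb EX|^2\le2\mathrm{KL}(X)$ and its analogue for $Y$. We obtain
$$\mathbb E^{\mathcal C}\log f_E\le qF+F'+\sqrt{q(1-q)}\,\mathbb EX\cdot\mathbb EY\le qF+F'+\sqrt{FF'}.$$
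By (21), this is at most $(1-3\varepsilon)|E|\log d+o(K)$.

The $E$-marginal is log-concave relative to the Gaussian. For a log-concave law, the variance of its log density is at most its dimension (Fradelizi et al., 2016). The Poincaré inequality bounds the variance of $|Z_E|^2/2$ by $\mathbb E^{\mathcal C}|Z_E|^2=O(J+F+F')$. Hence $\mathrm{Var}(\log f_E)=O(J)=o(K^2)$, and (22) follows from Chebyshev's inequality.

Let $\mathcal G\subseteq\mathcal C$ be the set on which all bounds in (22) hold. Let $S$ count the tuples in $\mathcal G$ with one column from each group. Then $\mathbb ES=m^LP(\mathcal G)$. Two tuples sharing exactly the positions in $E$ both lie in $\mathcal G$ with probability at most
$$\mathbb E[1_{\mathcal G}P(\mathcal C)f_E]\le P(\mathcal G)P(\mathcal C)\,d^{(1-2\varepsilon)|E|}.$$
Therefore
$$\frac{\mathrm{Var}\,S}{(\mathbb ES)^2}\le\frac1{P^{\mathcal C}(\mathcal G)}\sum_{E\ne\varnothing}\Big(\frac{d^{1-2\varepsilon}}m\Big)^{|E|}\to0.$$
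Thus $S>0$ whp. This proves (16) and Theorem 2. ∎

### D.6 Proof of Corollary 1

Up to scale, the $n$ Poisson points nearest to $z$ are i.i.d. uniform in a ball centered at $z$. If they include $\mathbb V_L$, they generate the same crystal. By Lemma 3, it suffices to show that whp they include all $u_i$ and all outside points with slack at most $H$.

In normalized coordinates, $z=\sum_j\lambda_ju_j$, and $|\lambda|^2\le3/d$ whp. For independent uniform $u_j$, the variable $u_i\cdot z-\lambda_i$ is then sub-Gaussian with variance proxy $C/d^2$. So, outside an event of superpolynomially small probability,
$$\max_i|u_i\cdot z-\lambda_i|\le(\log d)^{3/4}/d.$$
By Appendix A, this also holds for the weighted law of $U$. Hence $|z|^2=\sum_i\lambda_i\,u_i\cdot z=O((\log d)^{3/4}/d)$.

For the relevant outside points, independence gives $|\theta_l\cdot z|\le(\log d)^{3/4}/d$ whp, and $\varrho_l^2=1+o(1/d)$. All the required points thus lie within normalized distance $1+O((\log d)^{3/4}/d)$ of $z$. In the original coordinates, they lie in a ball about $z$ of volume $d^{1+o(1)}$, which whp contains fewer than $n$ points. ∎

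## Appendix E. Proof of Theorem 3

The risk is at least $\sigma^2\mathbb E|w|^2$, counting $|w|^2$ as zero when $z$ is outside the convex hull. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathbb V_L}$ onto the space of affine dependencies
$$\{v:\textstyle\sum_iv_i=0,\ \sum_iv_ix_i=0\},$$
which has dimension $k_L$. Extend $\lambda$ by zeros. Since $w-\lambda$ lies in this space,
$$|w|^2\ge|\lambda|^2-|\Pi\lambda|^2. \tag{23}$$
The right side lies in $[0,1]$, so we may pass to the Poisson limit. There $\lambda$ is independent of $\Pi$, and
$$\mathbb E\lambda_i\lambda_j=\frac{1+1\{i=j\}}{(d+1)(d+2)}$$
for the original vertices.

Let $\mathbf 1_0$ be the indicator vector of those vertices. Since $\Pi\mathbf 1=0$, we have $|\Pi\mathbf 1_0|^2=|\Pi(\mathbf 1-\mathbf 1_0)|^2\le k_L$. Thus
$$\mathbb E(|\Pi\lambda|^2\mid\Pi)\le\frac{\operatorname{tr}\Pi+|\Pi\mathbf 1_0|^2}{(d+1)(d+2)}\le\frac{2k_L}{(d+1)(d+2)}.$$
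The limiting risk is therefore at least
$$\frac{2\sigma^2}{d+2}\,\mathbb E\Big(1-\frac{k_L}{d+1}\Big)_+.$$
Theorem 1(i) completes the proof when $0<K\le d^{2/3}$. The case $L=0$ is immediate, and for $K>d^{2/3}$ the assertion is trivial once $C\ge1$. ∎

## Appendix F. Proof of Theorem 4

Condition on the features. Assign the energies in advance to the directed edges of the neighbor graph, each of which is attempted at most once. Put
$$L=\lceil C\sqrt{d(1+\Lambda)\log d}\rceil,\qquad L_0=\lceil L/\log d\rceil.$$
If the search reaches distance $L$, consider its branch after the last visit to distance $L_0$. It contains a self-avoiding path of $L-L_0$ steps with total energy at most $\Lambda$, whose energies all have mean at least $L_0$.

There are at most $(d+1)^{L_0}\le e^{2L}$ starting simplices and $d+1$ choices per step. At $\vartheta=e^6(d+1)/L_0$, each energy has Laplace transform at most $e^{-6}/(d+1)$. For large $C$, the probability of such a path is therefore at most
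$$\exp\{\vartheta\Lambda+2L-6(L-L_0)\}\le e^{-L}.$$
With conditional probability at least $1-e^{\sqrt d-L}$, all repetitions stay inside $\mathcal N_L$, and (23) applies. Since $L\log d=o(d^{2/3})$, the result follows from Appendix E. ∎
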